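\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\da}{\mathsf{a}}
\newcommand{\db}{\mathsf{b}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\lto}{\rightsquigarrow}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
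\DeclareMathOperator{\gw}{gw}

\begin{document}

\title{The recovery threshold of robust principal component pursuit with Gaussian factors and signal-dependent corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Robust principal component pursuit (RPCP) is a standard test problem for the alternating direction method of multipliers (ADMM) and its inertial variants. We determine when it recovers an $m\times m$ product of Gaussian factors whose rank is proportional to $m$. Each entry is independently kept, raised, lowered or erased, with probabilities that may depend on its value. These probabilities are assumed to have bounded variation, and the first to be bounded away from zero. With probability tending to one, recovery is exact if a scalar variational quantity is positive, and fails if it is negative. In contrast with randomly rotated models, the threshold depends on the signs of the outliers. For uniformly located outliers, positive signs are strictly more harmful than random signs. If the signs agree with those of the signal, recovery can fail at a small rank and succeed at a larger one. In the recovery region, a suitably scaled inertial ADMM reaches a given mean entrywise accuracy, relative to the size of the corruption, in a number of iterations that does not depend on $m$.

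\section{Introduction}

This paper concerns the two-block separable convex problem
\begin{equation}\label{rpcp}
\begin{aligned}
\min_{u,v\in\R^{m\times m}}\ & F(u)+G(v):=\|u\|_*+\mu\sum_{(i,j)\ \mathrm{observed}}|v_{ij}|\\
\textrm{s.t.}\ \ & u+v=b,
\end{aligned}
\end{equation}
known as robust principal component pursuit (RPCP) \cite{CLMW,CSPW}. The data are $b=u^*+v^*$, where $u^*$ has low rank and $v^*$ contains the outliers. Unobserved entries of $b$ are set to zero. Recovery is \emph{exact} if $(u^*,v^*)$ is the unique solution.

Yang and Tang \cite{YT} derived an inertial ADMM from the inertial Douglas--Rachford algorithm \cite{BCH} and proved its convergence in Hilbert spaces. For (\ref{rpcp}), with constant parameters, it reads
\begin{equation}\label{iadmm}
\left\{
\begin{aligned}
u^{k+1}&=\arg\min_u\{F(u)+y^k\cdot u+\tfrac{\gamma}{2}\|u+v^k-b\|_F^2\},\qquad z^k=u^{k+1}+v^k-b,\\
v^{k+1}&=\arg\min_v\{G(v)+(y^k+\alpha p^k)\cdot v+\tfrac{\gamma}{2}\|v-v^k+(1+\alpha)\lambda z^k\|_F^2\},\\
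y^{k+1}&=y^k+\alpha p^k+\gamma[v^{k+1}-v^k+(1+\alpha)\lambda z^k],\\
p^{k+1}&=\alpha(p^k+\gamma\lambda z^k).
\end{aligned}
\right.
\end{equation}
They test it on a product $u^*$ of Gaussian factors, of rank $0.05m$ or $0.1m$, with a fixed fraction of outliers, and judge it by the distance of the iterates from $u^*$. A convergence theorem does not say whether this distance tends to zero, nor how the iteration count depends on $m$. Moreover, the outliers in such tests are symmetric and independent of $u^*$. In images they are often neither. Shadows only lower a value, and a dead pixel produces an error whose sign is opposite to that of the signal.

Cand\`es, Li, Ma and Wright \cite{CLMW} proved exact recovery for arbitrary fixed signs, a small constant fraction of randomly located outliers, and incoherent matrices of rank $O(m/\log^2m)$. See also \cite{CJSC} for missing entries. These are sufficient conditions, and they do not reach ranks proportional to $m$. McCoy and Tropp \cite{MT} and Amelunxen et al.\ \cite{ALMT} located sharp transitions when one component is first subjected to a uniformly random rotation of $\R^{m^2}$. In that model the signs of the outliers play no role. For proportional rank and i.i.d.\ noise, He et al.\ \cite{He} give state evolution predictions for a message passing method and compare it numerically with RPCP.

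Experiments indicate that the signs do matter. In \cite[Section 4.2]{CLMW}, giving each outlier the sign of the corresponding entry of $u^*$ appeared to enlarge the recovery region. The authors describe the shape of that region, in the corner of small rank and many outliers, as puzzling.

Our aim is to find the exact threshold when the locations and signs of the outliers, and the missing entries, may depend on the signal. All results are for the model of Section 2: Gaussian factors, proportional rank, and entrywise corruption probabilities of bounded variation, with the probability of a clean entry bounded below. The contributions are as follows.

(i) We give a scalar quantity $\Phi$ such that, with probability tending to one, recovery is exact if $\Phi>0$ and fails if $\Phi<0$ (Theorem \ref{main}).

(ii) For uniformly located outliers we compute the effect of the signs. Positive signs strictly lower the threshold, so the sign invariance of rotated models is false for RPCP. Signs that agree with the signal can raise the threshold, and they make recovery non-monotone in the rank (Corollary \ref{signs}). This gives an asymptotic explanation of the observations in \cite{CLMW}.

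(iii) For $\Phi>0$ and suitable parameters, we bound the iteration count of (\ref{iadmm}) independently of $m$ (Theorem \ref{alg}).

The proof replaces the optimality conditions by a feasibility problem in an infinite-dimensional Hilbert space, built from graph matrices \cite{AMP}. Of the two product rules that we prove, the entrywise one is a matrix analogue of a rule of Jones and Pesenti \cite{JP}. The other is close to the free independence of graph matrices used by Potechin and Xu \cite{PX} and by de la Cerda et al.\ \cite{CPTX}. The limit problem only gives approximate multipliers. We make them exact by a repeated truncation, in the spirit of \cite{LV}, which we control with the Poincar\'e inequality.

Section 2 sets out the model and the known results that we use. Section 3 states and proves the threshold theorem. Section 4 applies it to particular sign rules and to the inertial ADMM, and Section 5 concludes.

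\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. The all-ones matrix is $J$, and $\circ$ is the entrywise product. For $m\times m$ matrices put
\[
A\cdot B=\sum_{i,j}A_{ij}B_{ij},\qquad \langle A,B\rangle=m^{-2}A\cdot B,\qquad |A|=m^{-1}\|A\|_F .
\]
The projection onto a closed convex set $K$ is $\Pi_K$. The map $\cT_s$ truncates singular values at $s\sqrt m$. It is a projection, hence nonexpansive. The convex set
\[
\BB=\{A+B:\|A\|\le\sqrt m,\ \|B\|_\infty\le1\}
\]
has support function $\tn{H}=\sqrt m\|H\|_*+\|H\|_1$. A \emph{Gaussian matrix} has independent $N(0,1)$ entries, and \emph{whp} means with probability tending to one as $m\to\infty$. Constants $C$ do not depend on $m$.

\medskip
\textbf{The model.} Fix $\delta\in(0,1)$ and $\kappa>0$. Let $r/m\to\delta$, $\mu=\kappa/\sqrt m$ and
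\[
u^*=LR^T/\sqrt r,
\]
where $L,R$ are independent $m\times r$ Gaussian matrices. Fix functions $p_0,p_+,p_-:\R\to[0,1]$ of bounded variation, with $p_0+p_++p_-\le1$ and $\inf p_0>0$. Given $u^*$, the entries are treated independently. Entry $(i,j)$ is \emph{clean} ($v^*_{ij}=0$) with probability $p_0(u^*_{ij})$, and an \emph{outlier} with $\pm v^*_{ij}>0$ with probability $p_\pm(u^*_{ij})$. Otherwise it is unobserved. The magnitudes of the outliers are arbitrary. We denote the set of clean entries by $\cC$. The matrix $E$ equals the sign of $v^*$ at the outliers and is zero elsewhere.

Let $u^*=UDV^T$ be a compact singular value decomposition, and put $W=UV^T$, $P=\mathrm{Id}-WW^T$, $Q=\mathrm{Id}-W^TW$. By asymptotic freeness \cite[Chapter 5]{AGZ}, the empirical law of the singular values of $u^*/\sqrt m$ has a compactly supported limit. In particular, in probability,
\begin{equation}\label{c}
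m^{-3/2}\|u^*\|_*\to c=c(\delta)=\sqrt\delta\int\sqrt s\,d(\mathrm{MP}_\delta\boxtimes\mathrm{MP}_\delta)(s),\qquad \sqrt\delta(1-\sqrt\delta)^2\le c\le\sqrt\delta,
\end{equation}
where $\mathrm{MP}_\delta$ is the Marchenko--Pastur law of ratio $\delta$ and mean one. The two bounds follow from statement (2) below and from the Cauchy--Schwarz inequality. The singular values of a square Gaussian matrix, divided by $\sqrt m$, have as limit law that of a variable $S$ with density $\frac1\pi\sqrt{4-s^2}$ on $[0,2]$. Note that $\E S^2=1$.

\begin{theorem}[known results]\label{known}
\ 

{\rm(1) \cite{BLM}} A $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Var f\le\E\|\nabla f\|^2$ and $\mathbb P(f>\E f+\Lambda s)\le e^{-s^2/2}$ for $s\ge0$.

{\rm(2) \cite{Ver}} The singular values of an $n\times k$ Gaussian matrix, $k\le n$, lie within $\sqrt k+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$.

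{\rm(3) \cite{Lat}} If an $m\times m$ matrix $A$ has independent centered entries with fourth moments at most $\eta$, then $\E\|A\|\le C\eta^{1/4}\sqrt m$.

{\rm(4) \cite{AY}} The map $H\mapsto(HH^T)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm.

{\rm(5) (Sudakov--Fernique \cite{LT})} Let $\gw(\cA)=\E\sup_{H\in\cA}\Gamma\cdot H$, with $\Gamma$ Gaussian. The image of $\cA$ under a $\Lambda$-Lipschitz map has width at most $\Lambda\gw(\cA)$.

{\rm(6) (symmetrization, contraction and the convex Poincar\'e inequality \cite{BLM})} Let $\cA$ be bounded, let $\cB$ contain each entry independently with probability $\tau$, and let $\epsilon$ be a matrix of independent uniform signs. Then $Z=\sup_{H\in\cA}(\tau\|H\|_1-\sum_{\cB}|H_{ij}|)$ satisfies $\E Z\le2\E\sup_{\cA}\epsilon\cdot H$ and $\Var Z\le\sup_{\cA}\|H\|_F^2$.
\end{theorem}

We will also use the regularized matrices
\begin{equation}\label{reg}
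\tilde u=\cT_3(L)\cT_3(R)^T/\sqrt r,\qquad \tilde W=m^{-1/2}\,\cT_1\big(2(1-\sqrt\delta)^{-2}\tilde u\big).
\end{equation}
By Theorem \ref{known}(2), $(\tilde u,\tilde W)=(u^*,W)$ whp. In the Frobenius norm, $\tilde u$ and $\sqrt m\tilde W$ are Lipschitz functions of $(L,R)$, with constants bounded in $m$.

\section{The recovery threshold}

Let $x,g,\xi_1,\xi_2,\xi_3$ be independent standard normal variables, and let $\mathcal N$ be their distribution function. A \emph{box} is a nonempty closed interval $I(x,\xi)$ whose endpoints are bounded, almost everywhere continuous functions of $(x,\xi)\in\R^4$. To define the box $I_*$ of the model, split $[0,1]$ into consecutive intervals of lengths $p_0(x)$, $p_+(x)$, $p_-(x)$ and a remainder. According to which of them contains $\mathcal N(\xi_1)$, let
\[
I_*=[-\kappa,\kappa],\qquad\{\kappa\},\qquad\{-\kappa\},\qquad\text{or}\quad\{0\}.
\]
For $0<\theta\le1$, $q\ge\delta$ and a box $I$, put
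\begin{align}
\omega_\theta(q)&=\max\big\{(1-\delta)^{3/2}\,\E[S\chi]:\ |\chi|\le\theta,\ \delta+(1-\delta)\E\chi^2\le q\big\},\label{omega}\\
\Phi_\theta(I)&=\sup\big\{(\E[g\varphi])^2+c^2+\omega_\theta(q)^2-q:\nonumber\\
&\hspace{2.2cm}\varphi\in I,\ \ \E\varphi=0,\ \ \E[x\varphi]=c,\ \ q\ge\max(\delta,\E\varphi^2)\big\}.\label{Phi}
\end{align}
Here $\chi$ is a function of $S$, $\varphi$ is a function of $(g,x,\xi)$, and $\sup\emptyset=-\infty$. Write $\omega=\omega_1$ and $\Phi=\Phi_1(I_*)$. The Cauchy--Schwarz inequality and (\ref{c}) give
\begin{equation}\label{omegabound}
\omega(q)^2\le(1-\delta)^2(q-\delta),\qquad c^2+\omega(q)^2\le q .
\end{equation}

\begin{theorem}\label{main}
For the model of Section 2, the following statements hold.

{\rm(i)} If $\Phi>0$, there is $c_0>0$, independent of $m$, such that whp, for all magnitudes of the outliers and all matrices $H$,
\begin{equation}\label{sharp}
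F(u^*+H)+G(v^*-H)\ge F(u^*)+G(v^*)+c_0\big(\|H\|_*+m^{-1/2}\|H\|_1\big).
\end{equation}
In particular, recovery is exact.

{\rm(ii)} If $\Phi<0$, then whp $(u^*,v^*)$ is not a solution of (\ref{rpcp}), whatever the magnitudes.
\end{theorem}

Let $\Xi=(\Xi^1,\Xi^2,\Xi^3)$ be independent Gaussian matrices, independent of $(L,R)$, and define
\begin{gather*}
K^\theta=\{\sqrt m(W+Z):Z=PZQ,\ \|Z\|\le\theta\},\qquad K^{\rm op}=\{Y:\|Y\|\le\sqrt m\},\\
K^I=\{Y:Y_{ij}\in I(u^*_{ij},\Xi_{ij})\text{ for all }i,j\}.
\end{gather*}
Suppose that the corruption is generated from $\Xi^1$ by the rule defining $I_*$. Then $K^1=\sqrt m\,\partial F(u^*)$ and $K^{I_*}=\sqrt m\,\partial G(v^*)$. Thus $(u^*,v^*)$ is a solution if and only if these two sets meet.

The law of $u^*$ is invariant under left and right rotations. After enlarging the probability space, we may therefore take an $m\times m$ Gaussian matrix $\Gamma$, independent of $\Xi$, whose first $r$ pairs of singular vectors are those of $u^*$.

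\subsection{Two product rules}

Let $h_k$, $k\in\mathbb N^4$, be the orthonormal Hermite polynomials in four variables. A \emph{diagram} $\da$ is a finite simple bipartite graph on a set $V$ of row vertices and column vertices. It has two terminals $s,t$, possibly equal, and no other vertex is isolated. Each edge $e$ has a nonzero label $k(e)\in\mathbb N^4$. The matrix of $\da$ is
\[
M_\da(i,j)=m^{1-|V|/2}\sum_\iota\prod_e h_{k(e)}\big(\Gamma_{\iota(e)},\Xi_{\iota(e)}\big).
\]
The sum is over the maps $\iota:V\to\{1,\dots,m\}$ that are injective on each side and satisfy $\iota(s)=i$, $\iota(t)=j$. Let $\iso(\da,\db)$ count the isomorphisms that preserve sides, labels and each terminal. If corresponding terminals are on the same sides, orthonormality gives $\E\langle M_\da,M_\db\rangle\to\iso(\da,\db)$. We write $A\simeq B$ if $A-B$ is a combination of the matrices of finitely many fixed diagrams, with coefficients $O(m^{-1/2})$. This implies $\E|A-B|^2\to0$.

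The transpose $\da^T$ exchanges the terminals. The concatenation $\da\db$ identifies the second terminal of $\da$ with the first terminal of $\db$, which must be on the same side. We define \emph{networks} recursively, up to isomorphism. In all of them $s$ is a row vertex and $t$ is a column vertex.
\begin{itemize}
\item The four \emph{edge networks} are the single edges whose matrices are $\Gamma,\Xi^1,\Xi^2,\Xi^3$.
\item A \emph{bundle} is formed from a finite multiset of edge and series networks by identifying their first terminals and identifying their second terminals. The edge networks are merged into one edge by adding their labels. A \emph{parallel network} is a bundle with at least two members. The empty bundle has matrix $J$.
\item A \emph{prime} is an edge network or a parallel network. A \emph{series network} is a concatenation $\da_1\da_2^T\da_3\cdots\da_l$ of an odd number $l\ge3$ of primes.
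\end{itemize}
By induction, every vertex of a network lies on a simple path from $s$ to $t$. No nonterminal vertex separates the terminals of a prime. A series network has no edge $st$, and it stays connected when its terminals are deleted. A \emph{chain} is any concatenation of primes and transposed primes. The empty chain is a single vertex, with matrix $\sqrt m\,\mathrm{Id}$.

\begin{lemma}\label{product}
{\rm(a)} Let $\da$ be a prime or a transposed prime, and let $\db=\db_1\cdots\db_l$, $l\ge1$, be a chain for which $\da\db$ is defined. Then
\[
m^{-1/2}M_\da M_\db\simeq M_{\da\db}+\iso(\da^T,\db_1)M_{\db_2\cdots\db_l}.
\]
{\rm(b)} Let $\da$ be a series network, and let $\db$ be a bundle with series members $\db_1,\dots,\db_l$. Then
\[
M_\da\circ M_\db\simeq M_{\db\cup\{\da\}}+\sum_i\iso(\da,\db_i)M_{\db\setminus\{\db_i\}} .
\]
The multiplications by $m^{-1/2}M_\da$ in {\rm(a)} and by $M_\da$ in {\rm(b)} preserve the relation $\simeq$.
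\end{lemma}

\begin{proof}
(a) First let $\db$ be any diagram for which $\da\db$ is defined. Expand the product, and group the pairs of maps $\iota$ according to which vertices of $\da$ and $\db$ coincide. Let $\Sigma$ be the set of shared vertices. It contains the junction $o$. On each shared edge, expand $h_kh_{k'}$ in the Hermite basis. The constant term is $1$ if $k=k'$ and $0$ otherwise. In each resulting term, delete the edges with label zero, and then erase the $n$ nonterminal vertices that have become isolated. Summing over their images gives a factor $m^n(1+O(1/m))$. After comparing normalizations, the term is a constant multiple of a diagram matrix times
\[
m^{(n+1-|\Sigma|)/2}\,(1+O(1/m)).
\]
An erased vertex is shared, and so are all its neighbours in $\da$ and in $\db$. Since $o$ is connected in $\da$ to $s$, which is not erased, some shared vertex is not erased. Hence $n\le|\Sigma|-1$. All coefficients are therefore bounded, and $\simeq$ is preserved.

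Now let $\db$ be a chain. In a term of order one, exactly one shared vertex $o'$ is not erased. The erased set is then a union of components of $\da-o'$ not containing $s$. It is also a union of components of $\db-o'$ not containing $t$. Every component of $\da-o'$ contains $s$ or $o$, and every component of $\db-o'$ contains $o$ or $t$.

If $o'=o$, nothing is erased and we obtain $\da\db$. Otherwise $o$ is erased. Since no nonterminal vertex separates the terminals of $\da$, we have $o'=s$, and all of $\da-s$ is erased. In $\db$, the vertex $o'$ is the last terminal of some $\db_j$, and the edges of $\da^T$ cancel those of $\db_1\cdots\db_j$ through an isomorphism. This forces $j=1$. Each isomorphism contributes $M_{\db_2\cdots\db_l}$.

(b) The same expansion has $s,t\in\Sigma$ and gives the factor $m^{(n+2-|\Sigma|)/2}$, where $n\le|\Sigma|-2$. In a term of order one, all shared nonterminal vertices are erased. They form a union of components of $\da-\{s,t\}$, and also of $\db-\{s,t\}$. So either there are none, or $\da$ cancels one $\db_i$ through an isomorphism.
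\end{proof}

We draw two consequences.

\emph{Words.} A \emph{word} is a product $m^{(1-l)/2}A_1A_2^TA_3\cdots$ of $l$ fixed linear combinations of matrices of primes. By (a), every word of odd length is equivalent under $\simeq$ to a combination of matrices of chains of the same primes. By induction on the length, every series matrix is in turn equivalent to a combination of odd words. Nonempty chains of even length have zero diagonal. So $m^{-3/2}$ times the trace of an even word converges in $L^2$ to the coefficient of the empty chain. By (a), this coefficient is a universal polynomial in the numbers $\lim\E\langle A_i,A_j\rangle$. The lemma holds equally with any number of Gaussian matrices in place of four, so we obtain:
\begin{quote}
(W) Asymptotically orthonormal combinations of matrices of primes have the same limiting traces of words as independent Gaussian matrices.
\end{quote}

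\emph{Entries.} For each edge or series network $\da$, put $Z_\da=M_\da/\sqrt{\iso(\da,\da)}$, and let $\zeta_\da$ be independent standard normal variables. Part (b) is the recurrence of the Hermite polynomials. Hence each bundle matrix is equivalent to a positive multiple of the Hermite polynomial in the $Z_\da$ whose degrees are the multiplicities of its members. Here polynomials are evaluated entrywise. For a nonempty bundle $\db$, orthonormality gives $\E M_\db=0$ and $\E\langle J,M_\db\rangle^2=O(m^{-2})$. Therefore, for every polynomial $f$ in finitely many variables,
\begin{equation}\label{entries}
\E f(Z)_{ij}\to\E f(\zeta),\qquad\langle J,f(Z)\rangle\to\E f(\zeta)\quad\text{in }L^2 .
\end{equation}

\subsection{The limit problem in a Hilbert space}

Let $\cH$ be the space of square integrable functions of $\zeta$. For a sequence $A=(A_m)$ of random matrices and $a\in\cH$, we write $A\lto a$, and call $a$ the \emph{limit} of $A$, if for every $\varepsilon>0$ there is a polynomial $f$ with
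\[
\|a-f(\zeta)\|\le\varepsilon,\qquad\limsup_m\E|A_m-f(Z)|^2\le\varepsilon^2 .
\]
By a diagonal argument, every $a\in\cH$ is the limit of some sequence. By (\ref{entries}), if $A\lto a$ and $A'\lto a'$, then $\langle A,A'\rangle\to\E[aa']$ in $L^1$. Since $\cH$ is complete, a sequence has a limit whenever it can be approximated arbitrarily well, in $\limsup_m\E|\cdot|^2$, by sequences that have limits.

The matrices $W$ and $u^*/\sqrt m$ share their singular vectors with $\Gamma$. Asymptotically, their singular values are bounded monotone functions of those of $\Gamma/\sqrt m$. So both are approximated by odd polynomials in $\Gamma/\sqrt m$, in each of the norms $(\E\,m^{-1}\sum_i\sigma_i^p)^{1/p}$, where $\sigma_i$ are the singular values. Thus $\sqrt mW$ and $u^*$ have limits in the closed span $\cG$ of the $\zeta_\da$ with $\da$ a series network or the edge of $\Gamma$.

Call the limit of $u^*$ $x$, and call the limit of $\Xi$ $\xi$. These are independent and standard normal, in agreement with our earlier notation. We have an orthogonal decomposition
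\[
\cH=\R1\oplus\R x\oplus\cG_1\oplus\cG_2,\qquad\cG_2=\cG\cap x^\perp,
\]
where $\cG_1$ is the closed span of the limits of the primes other than the edge of $\Gamma$. Every unit vector of $\cG_2$ is standard normal and independent of $(x,\xi)$.

Let $\cK^\theta$, $\cK^{\rm op}$ and $\cK^I$ be the sets of limits of sequences with values in $K^\theta$, $K^{\rm op}$ and $K^I$.

\begin{lemma}\label{proj}
{\rm(a)} Each of these sets $\cK$ is nonempty, bounded, closed and convex, and $A\lto a$ implies $\Pi_KA\lto\Pi_\cK a$. Moreover, $\cK^I=\{y\in\cH:y\in I(x,\xi)\text{ a.s.}\}$.

{\rm(b)} Every $y\in\cK^\theta$ satisfies $\E y=0$, $\E[xy]=c$ and $\|y\|^2\ge\delta$.

{\rm(c)} If $g_1\in\cG_1$ is a unit vector, then $g_1/2\in\cK^{\rm op}$, and for $q\ge\delta$,
\[
\max\{\E[g_1y]:y\in\cK^\theta,\ \|y\|^2\le q\}=\omega_\theta(q).
\]
\end{lemma}

\begin{proof}
(a) It suffices to show that $\Pi_KA$ has a limit, and to identify it for $K^I$. Indeed, the variational inequality of the projection then passes to the limit. So every point of $\cH$ has this limit as a nearest point in the bounded convex set $\cK$, which is therefore closed.

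We first observe that limits commute with entrywise Lipschitz functions of finitely many matrices. To see this, we may assume that the matrices are polynomials in $Z$. The result is then a continuous function of $Z$ of polynomial growth. Approximate that function by polynomials in $\cH$, and use the convergence of moments in (\ref{entries}).

The endpoints of $I$ are approximated in $L^2$ by Lipschitz functions. They are bounded and almost everywhere continuous, and $(u^*_{ij},\Xi_{ij})$ converges in law to $(x,\xi)$. So the endpoint matrices have the endpoints as limits. Since clipping is Lipschitz in the point and in both endpoints, $\Pi_{K^I}A\lto\Pi_{I(x,\xi)}(a)$, as required.

Next, we have
\begin{equation}\label{projformula}
\Pi_{K^\theta}A=\sqrt mW+\cT_\theta(PAQ).
\end{equation}
On $K^{\rm op}\supset K^\theta$ we have $|\langle J,Y\rangle|\le m^{-1/2}$. By firm nonexpansiveness, adding a fixed multiple of $J$ to $A$ thus changes the projection by $o(1)$ in $|\cdot|$. So we may assume that $A$ is a combination of odd words. By H\"older's inequality and the approximation of $W$, the matrix $PAQ$ is approximated by such combinations $B$. By (W), the singular value law of $B/\sqrt m$ converges in moments to a compactly supported law. By the Weierstrass theorem, $\cT_\theta(B)$ is then approximated by odd polynomials in $B$, and these have limits. The same argument with $W=0$ and $\theta=1$ treats $K^{\rm op}$.

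(b) For $Y\in K^\theta$ we have $|\langle J,Y\rangle|\le m^{-1/2}$, $\langle u^*,Y\rangle=m^{-3/2}\|u^*\|_*$ and $|Y|^2\ge r/m$.

(c) We claim that $g_1/2\in\cK^{\rm op}$ and that, for $s>0$,
\begin{equation}\label{legendre}
\max_{y\in\cK^\theta}\big(\E[g_1y]-s\|y\|^2\big)=\max_{|\chi|\le\theta}\big((1-\delta)^{3/2}\E[S\chi]-s\delta-s(1-\delta)\E\chi^2\big).
\end{equation}
By continuity, we may assume that $g_1$ is the limit of a finite combination $A$ of matrices of primes. By (W) and the approximation of $W$, the singular value laws of $A/\sqrt m$ and $PAQ/\sqrt m$ have the same limits as if $A$ were Gaussian and independent of $\Gamma$. The first is the law of $S\le2$, so $g_1/2\in\cK^{\rm op}$. The second gives weight $\delta$ to zero and weight $1-\delta$ to the law of $\sqrt{1-\delta}\,S$.

The left side of (\ref{legendre}) is attained at $\Pi_{\cK^\theta}(g_1/2s)$. Evaluating it by (a) and (\ref{projformula}), and using $\langle A,\sqrt mW\rangle\to0$, we obtain the right side. Finally, add $sq$ to both sides and take the infimum over $s>0$. Both feasible sets are weakly compact and convex, so the minimax theorem gives the stated formula.
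\end{proof}

\begin{lemma}\label{meet}
If $\cK^\theta\cap\cK^I\ne\emptyset$, then $\Phi_\theta(I)\ge0$. If $\Phi_\theta(I)>0$, then $\cK^\theta\cap\cK^I\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $y$ be a common point. By Lemma \ref{proj}(b), $y=cx+a_1g_1+a_2g_2$, with $a_i\ge0$ and unit vectors $g_i\in\cG_i$. Put $q=\|y\|^2=c^2+a_1^2+a_2^2$. By Lemma \ref{proj}(c), $a_1\le\omega_\theta(q)$. Take $g=g_2$ and $\varphi=\E[y\mid g_2,x,\xi]$. Then $(\varphi,q)$ is admissible in (\ref{Phi}), and its value is $\omega_\theta(q)^2-a_1^2\ge0$.

Conversely, let $(\varphi,q)$ have positive value. Put $w_1=\omega_\theta(q)$ and $w_2=\E[g\varphi]$. Replacing $g$ by $-g$ if necessary, we may assume $w_2\ge0$. If the two weakly compact convex sets were disjoint, some $z\in\cH$ would satisfy $\E[z(y-y')]<0$ for all $y\in\cK^\theta$ and $y'\in\cK^I$. Write
\[
z=s_0+s_1x+a_1g_1-a_2g_2,
\]
with $a_i\ge0$ and unit vectors $g_i\in\cG_i$. Choose $y\in\cK^\theta$ with $\E[g_1y]=w_1$ and $\|y\|^2\le q$, and let $y'=\varphi(g_2,x,\xi)$. Both have mean zero and component $c$ along $x$. Since $q<c^2+w_1^2+w_2^2$, Bessel's inequality gives $\E[g_2y]\le w_2$ and $\E[g_1y']\le w_1$. Hence
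\[
\E[z(y-y')]=a_1(w_1-\E[g_1y'])+a_2(w_2-\E[g_2y])\ge0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{stable}
If $\Phi>0$, there is $\varepsilon_0>0$ such that $\Phi_\theta(I)>0$ whenever $\theta\ge1-\varepsilon_0$ and the endpoints of $I$ are within $\varepsilon_0$ of those of $I_*$ in $L^2$.
\end{lemma}

\begin{proof}
Take $(\varphi,q)$ of positive value, and increase $q$ slightly so that $\E\varphi^2<q$. By (\ref{omegabound}), $\E[g\varphi]\ne0$. So $\Var(\varphi\mid x,\xi)>0$ with positive probability, and on that event $\E[\varphi\mid x,\xi]$ is interior to $I_*$. Moving $\varphi$ slightly towards this conditional mean preserves the constraints and the positivity of the value. We may thus assume that, for some $\eta>0$, there is an event $\Omega$ of positive probability on which $|x|\le1/\eta$ and $[\varphi-2\eta,\varphi+2\eta]\subset I_*$.

Let $\Omega'$ be the part of $\Omega$ on which both endpoints of $I$ are within $\eta$ of those of $I_*$. Put
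\[
\varphi'=\Pi_I(\varphi)+(s_0+s_1x)1_{\Omega'}.
\]
Since $x$ has no atoms, the Gram matrix of $1_{\Omega'}$ and $x1_{\Omega'}$ has a bounded inverse as $\varepsilon_0\to0$. So there are $s_0,s_1=O(\varepsilon_0)$ with $\E\varphi'=0$ and $\E[x\varphi']=c$. For small $\varepsilon_0$ we have $\varphi'\in I$ and $\|\varphi'-\varphi\|=O(\varepsilon_0)$. As $\omega_\theta\ge\theta\omega$, the pair $(\varphi',q)$ is admissible and has positive value.
\end{proof}

\subsection{From approximate to exact multipliers}

An error that is small in $|\cdot|$ does not exclude descent directions that are both sparse and of low rank. For these we need an error in a small multiple of $\BB$.

\begin{lemma}\label{round}
Let $B_0$ be a random $m\times m$ matrix whose law is invariant under permutations of the rows and of the columns. Suppose that $B_0$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, in the Frobenius norm, with $\Lambda\ge1$ independent of $m$. If $\E|B_0|^2\to0$, then for every $t>0$, whp $B_0\in4t\BB$.
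\end{lemma}

\begin{proof}
Put $\eta_k=2^{-k}t$. Let $B_k'$ be obtained from $B_k$ by soft thresholding its entries at $\eta_k$, and set
\[
B_k''=D_k(B_k'),\quad\text{where }D_k(A)=A-\cT_{\eta_k}(A),\qquad B_{k+1}=B_k''-\E B_k''.
\]
All these matrices are $\Lambda$-Lipschitz and have invariant laws. Write $e_k=\E|B_k|^2$. The mean $\E B_k''$ is a multiple of $J$ with entries at most $\sqrt{e_k}$ in absolute value. Hence
\begin{equation}\label{step}
B_k-B_{k+1}\in(\eta_k+\sqrt{e_k})\BB .
\end{equation}

Let $\nu_k$ be the largest Euclidean norm of a row or column of $B_k$. Each row and column of $B_k'$ has at most $\nu_k^2/\eta_k^2$ nonzero entries. Let $P_k$ and $Q_k$ project onto the left and right singular vectors of $B_k'$ with singular values at least $\eta_k\sqrt m$. Their rank is at most $\|B_k\|_F^2/(\eta_k^2m)\le\nu_k^2/\eta_k^2$.

At almost every point, $B_k'$ and $B_k''$ are differentiable, and each directional derivative $\dot B$ of $B_k'$ vanishes outside the support of $B_k'$. The value of $D_k$ at $B_k'$ does not change if we add a small multiple of $(\mathrm{Id}-P_k)\dot B(\mathrm{Id}-Q_k)$. Since $D_k$ is nonexpansive, the corresponding derivative of $B_k''$ has squared norm at most $\|P_k\dot B\|_F^2+\|\dot BQ_k\|_F^2$. The Jacobian of $B_k'$ has operator norm at most $\Lambda$. So the squared Hilbert--Schmidt norm of the Jacobian of $B_k''$ is at most
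\[
\Lambda^2\sum_{(i,j):\,(B_k')_{ij}\ne0}\big((P_k)_{ii}+(Q_k)_{jj}\big)\le2\Lambda^2\nu_k^4/\eta_k^4 .
\]
Each row or column norm is $\Lambda$-Lipschitz and has mean at most $\sqrt{me_k}$. Gaussian concentration gives $\E\nu_k^4\le C(me_k+\Lambda^2\log m)^2$. The Poincar\'e inequality, summed over the entries, now yields
\begin{equation}\label{quadratic}
e_{k+1}\le C_116^k(e_k+\ell)^2,\qquad \ell=\Lambda^2m^{-1}\log m,\quad C_1=C\Lambda^2t^{-4}.
\end{equation}

Put $\bar e_k=\min\{t^2,(64C_1)^{-1}\}\,16^{-k}2^{-2^k}$. For large $m$, both $e_0$ and $\ell$ are at most $\bar e_0$. Let $n$ be the first index with $\bar e_n<\ell$, so that $2^n=O(\log m)$. By (\ref{quadratic}) and induction, $e_k\le\bar e_k$ for $k\le n$. One more step gives
\[
\E\|B_{n+1}\|_F^2\le4C_116^nm^2\ell^2=O(\log^6m).
\]
Thus $\|B_{n+1}\|\le t\sqrt m$ whp. Since $\sum_k(\eta_k+\sqrt{\bar e_k})\le3t$, summing (\ref{step}) over $k\le n$ finishes the proof.
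\end{proof}

\begin{lemma}\label{cert}
Let $I$ be a box with Lipschitz endpoints and $\Phi_\theta(I)>0$. For every $t>0$, whp there are $Y\in K^\theta$ and $Y'\in K^I$ with $Y-Y'\in t\BB$.
\end{lemma}

\begin{proof}
We first show that the closed convex set $\cK^{\rm op}+\cK^{[-1,1]}$ contains the ball of radius $1/7$ in $\cH$. Let $h$ be its support function, and write $z=z_0+z_1+z_2$ with $z_0\in\R$, $z_1\in\cG_1$ and $z_2\in\cG$. Testing against $\operatorname{sgn}z_0$, $z_1/(2\|z_1\|)$ and $\operatorname{sgn}z_2$ gives
\[
h(z)\ge\max\big\{|z_0|,\ \|z_1\|/2,\ \sqrt{2/\pi}\,\|z_2\|-\|z_1\|\big\}\ge\|z\|/7,
\]
which proves the inclusion.

Let $Y^0=0$ and $Y^{k+1}=\Pi_{K^\theta}\Pi_{K^{\rm op}}\Pi_{K^I}Y^k$. By Lemma \ref{proj}, the limits of these matrices are the cyclic projections onto three sets in $\cH$. The sets have a common point by Lemma \ref{meet}, so the squared step lengths in $\cH$ are summable. Fix $k\ge1$ such that the limit of $\Delta=Y^k-\Pi_{K^I}Y^k$ has norm at most $t/14$.

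Replace $(u^*,W)$ by $(\tilde u,\tilde W)$ from (\ref{reg}), both in the endpoints of $K^I$ and in (\ref{projformula}), including $P$ and $Q$. Whp this changes nothing. The limits are also unchanged, because all the matrices are bounded in $|\cdot|$. The argument of (\ref{projformula}) always has operator norm at most $\sqrt m$. Hence $\Delta$ is now a Lipschitz function of $(L,R,\Xi)$, with a constant that depends on $k$ but not on $m$. Its law is invariant under row and column permutations.

The matrix $B_0=\Delta-\Pi_{(t/2)\BB}\Delta$ has the same two properties, and $\E|B_0|^2\to0$ by the first paragraph. By Lemma \ref{round}, whp $B_0\in(t/2)\BB$, and so $\Delta\in t\BB$.
\end{proof}

\begin{lemma}\label{trans}
There is $t_0>0$ such that whp every $H$ with $\tn H=1$ and $\|H\|_1\le t_0$ satisfies $\sqrt m\|PHQ\|_*>t_0$.
\end{lemma}

\begin{proof}
The projections $P$ and $Q$ are independent and uniformly distributed. We may realize $P$ as the spectral projection of $\Gamma'+\Gamma'^T$ for its $m-r$ smallest eigenvalues, where $\Gamma'$ is Gaussian. By orthogonal invariance and the semicircle law,
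\[
\E[\Gamma'+\Gamma'^T\mid P]=a_m\sqrt m\,\big((1-r/m)\mathrm{Id}-P\big),\qquad\liminf a_m>0 .
\]
Also $\|PH\|_*\ge\tr\big(P(HH^T)^{1/2}\big)$. For any bounded set $\cA$, Jensen's inequality and Theorem \ref{known}(4) and (5) therefore give
\[
\E\sup_{H\in\cA}\sqrt m\,\big[(1-r/m)\|H\|_*-\|PH\|_*\big]\le C\gw(\cA).
\]
Conditionally on $P$, apply the same bound to $Q$ and to the set $P\cA$, whose width is at most $\gw(\cA)$. This shows that
\[
Z=\sup_{H\in\cA}\sqrt m\,\big[(1-r/m)^2\|H\|_*-\|PHQ\|_*\big]
\]
has mean at most $C\gw(\cA)$.

Take $\cA=\{H:\tn H\le1,\ \|H\|_1\le t_0\}$. Splitting the entries of a Gaussian matrix at level $s$ and using Theorem \ref{known}(3), we find
\[
\gw(\cA)\le st_0+C\big(\E(|g|-s)_+^4\big)^{1/4}.
\]
So $\gw(\cA)\to0$ as $t_0\to0$, uniformly in $m$. The variable $Z$ is bounded. With $\tilde W$ in place of $W$, it is an $O(m^{-1/2})$-Lipschitz function of $(L,R)$, so $Z-\E Z\to0$ in probability. For the matrices in the statement we conclude that, whp,
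\[
\sqrt m\|PHQ\|_*\ge(1-\delta)^2(1-t_0)-C\gw(\cA)-o(1).
\]
This exceeds $t_0$ when $t_0$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
(ii) By Lemma \ref{meet}, $\cK^1$ and $\cK^{I_*}$ are disjoint. By weak compactness they have a closest pair $y_1\ne y_2$. Take $A_i\lto y_i$, and put $Y_1=\Pi_{K^1}A_2$ and $Y_2=\Pi_{K^{I_*}}A_1$. By Lemma \ref{proj}, $Y_i\lto y_i$. Any $Y\in K^1\cap K^{I_*}$ satisfies $|Y|\le1$ and
\[
0\ge\langle A_2-Y_1,Y-Y_1\rangle+\langle A_1-Y_2,Y-Y_2\rangle .
\]
The right side converges in probability to $\|y_1-y_2\|^2>0$, uniformly in $|Y|\le1$. So whp there is no such $Y$.

(i) \emph{Step 1: a perturbed model.} We generate the corruption in two rounds, as in the sprinkling method for random graphs. Let $0<\tau<\inf p_0$. In the first round, use $\Xi^1$ and the probabilities $(p_0-\tau)/(1-\tau)$ and $p_\pm/(1-\tau)$. Call the resulting clean set $\cC'$. In the second round, declare all entries of $\cB=\{(i,j):\mathcal N(\Xi^2_{ij})<\tau\}$ clean. The outcome $(\cC,E)$, with $\cC=\cC'\cup\cB$, has the law prescribed by the model. Put
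\[
\epsilon=\operatorname{sgn}\Xi^3,\qquad X=\sqrt mW-\kappa E,\qquad N(H)=\sqrt m\|PHQ\|_*+\kappa\sum_{\cC}|H_{ij}|,
\]
and define $N'\le N$ in the same way with $\cC'$ in place of $\cC$.

Consider the box $[f-d,f+d]$ given by $f(u^*,\Xi)=\kappa E+\sigma\epsilon$ and $d(u^*,\Xi)=\theta\kappa1_{\cC'}$. Fix $\tau,\sigma>0$ and $\theta\in[1-\varepsilon_0,1)$ so that its endpoints are within $\varepsilon_0/2$ of those of $I_*$ in $L^2$, where $\varepsilon_0$ comes from Lemma \ref{stable}. We claim that for every $t>0$, whp
\begin{equation}\label{key}
|X\cdot H|+\sigma|\epsilon\cdot H|\le\theta N'(H)+t\tn H\qquad\text{for all }H .
\end{equation}

\emph{Step 2: proof of (\ref{key}).} Let $f_\eta$ be the convolution of $f$ with $N(0,\eta^2\mathrm{Id})$ on $\R^4$, and let $d_\eta(z)=\inf_{z'}(d(z')+\|z-z'\|/\eta)$. These functions are bounded and Lipschitz, and $0\le d_\eta\le d$. They converge to $f$ and $d$ almost everywhere as $\eta\to0$. For small $\eta$, Lemmas \ref{stable} and \ref{cert} apply to the box $[f_\eta-d_\eta,f_\eta+d_\eta]$. They show that whp
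\begin{equation}\label{smoothkey}
\big|(\sqrt mW-f_\eta(u^*,\Xi))\cdot H\big|\le\theta N'(H)+\tfrac t2\tn H\qquad\text{for all }H .
\end{equation}

It remains to control $(f-f_\eta)(u^*,\Xi)$. The value of $f$ is determined by comparing the $\mathcal N(\xi_i)$ with functions of $x$ of bounded variation. Any such function $p$ satisfies $\int|p(x+h)-p(x)|\,dx\le C|h|$. Hence
\begin{equation}\label{bv}
\sup_{x_0\in\R}\E\big|(f-f_\eta)(x_0+g/3,\xi)\big|\le C\eta .
\end{equation}
Split the columns into a bounded number of blocks of size at most $r/4$. Given $R$, the rows of a block of $u^*$ are independent Gaussian vectors. By Theorem \ref{known}(2), whp their covariance is at least $\mathrm{Id}/9$. The block then has the law of $u'+\Gamma'/3$, with $\Gamma'$ Gaussian and independent of $u'$.

Given $u'$, the entries of $(f-f_\eta)(u^*,\Xi)$ in this block are independent. By (\ref{bv}), their means and fourth moments are $O(\eta)$. We bound the matrix of means in $\|\cdot\|_\infty$, and the centered matrix by Theorem \ref{known}(3). By Markov's inequality, $(f-f_\eta)(u^*,\Xi)\in(t/2)\BB$ with probability at least $1-C\eta^{1/4}/t-o(1)$.

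Combine this with (\ref{smoothkey}), and let $m\to\infty$ and then $\eta\to0$. We find that whp $|(X-\sigma\epsilon)\cdot H|\le\theta N'(H)+t\tn H$ for all $H$. By symmetry, the same holds with $-\epsilon$ in place of $\epsilon$. The two inequalities together give (\ref{key}).

\emph{Step 3: a lower bound for $N$.} With $t_0$ from Lemma \ref{trans}, fix $0<t_1\le t_0$ such that $t_1(7/\sigma+1/\kappa)\le\tau t_0$. The random set
\[
\cA=\{H:\tn H\le1,\ N'(H)\le t_1\}
\]
is determined by $(u^*,\Xi^1)$, so it is independent of $\epsilon$ and $\cB$. By (\ref{key}), $\sup_\cA|\epsilon\cdot H|\le2t_1/\sigma$ whp, and this supremum never exceeds $1$. Hence its conditional mean given $(u^*,\Xi^1)$ is at most $3t_1/\sigma$ whp. On $\cA$ we have $\|H\|_F\le m^{-1/2}$. Theorem \ref{known}(6) now shows that whp
\[
\tau\|H\|_1\le\sum_{\cB}|H_{ij}|+7t_1/\sigma\qquad\text{for all }H\in\cA .
\]
Suppose that $\tn H=1$ and $N(H)\le t_1$. Then $H\in\cA$ and $\sum_\cB|H_{ij}|\le t_1/\kappa$, so $\|H\|_1\le t_0$. Also $\sqrt m\|PHQ\|_*\le t_0$, which contradicts Lemma \ref{trans}. Thus whp $N(H)\ge t_1\tn H$ for all $H$.

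\emph{Step 4: conclusion.} By convexity, Step 3 and (\ref{key}) with $t=(1-\theta)t_1/2$, whp
\begin{align*}
\sqrt m\,\big[F(u^*+H)+G(v^*-H)-F(u^*)-G(v^*)\big]&\ge X\cdot H+N(H)\\
&\ge(1-\theta)N(H)-t\tn H\ \ge\ t\tn H .
\end{align*}
This is (\ref{sharp}) with $c_0=t$. None of the events used depends on the magnitudes of the outliers.
\end{proof}

\begin{remark}
Inequality (\ref{sharp}) is sharpness in a non-Euclidean norm, with a constant independent of the dimension. Ding and Wang \cite{DW} prove bounds of this kind for recovery from Gaussian measurements.
\end{remark}

\section{Applications}

\subsection{The effect of the signs}

We say that a number \emph{decides recovery} if conclusion (i) of Theorem \ref{main} holds when it is positive, and conclusion (ii) holds when it is negative. Suppose that $p_0$ is constant, and put
\[
\rho=\E(p_++p_-)(x),\qquad\beta_0=\kappa\,\E(p_+-p_-)(x),\qquad\beta_1=\kappa\,\E[x(p_+-p_-)(x)].
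\]
Thus $\rho$ is the outlier fraction, $\beta_0$ measures the bias of the signs, and $\beta_1$ measures their correlation with the signal. With $\chi$ ranging over functions of $g$, define
\begin{align*}
\Psi(\beta_0)=\sup\big\{(p_0\E[g\chi])^2+\omega(q)^2-q:\ &|\chi|\le\kappa,\ \ p_0\E\chi=-\beta_0,\\
&q\ge\max(\delta,\rho\kappa^2+p_0\E\chi^2)\big\}.
\end{align*}

\begin{corollary}\label{const}
If $p_0$ is constant, then $\Psi(\beta_0)+\beta_1(2c-\beta_1)$ decides recovery.
\end{corollary}

\begin{proof}
By conditioning, we may assume in (\ref{Phi}) that $\varphi=\varphi_0(g,x)$ on the clean event. This event is independent of $(g,x)$. The constraints become $|\varphi_0|\le\kappa$ and
\[
p_0\E\varphi_0=-\beta_0,\qquad p_0\E[x\varphi_0]=c-\beta_1,\qquad q\ge\max(\delta,\rho\kappa^2+p_0\E\varphi_0^2).
\]
Write the projection of $p_0\varphi_0$ onto the span of $g$ and $x$ as $ag'$, with $g'$ standard normal. Then $(\E[g\varphi])^2+c^2=a^2+\beta_1(2c-\beta_1)$. Taking $\chi(g')=\E[\varphi_0\mid g']$ gives $\Phi\le\Psi(\beta_0)+\beta_1(2c-\beta_1)$.

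Conversely, let $(\chi,q)$ be admissible, put $a=p_0\E[g\chi]$, and suppose that $a^2+\omega(q)^2-q+\beta_1(2c-\beta_1)>0$. By (\ref{omegabound}), $a^2>(c-\beta_1)^2$. So there is a standard normal combination $g'$ of $g$ and $x$ with $a\E[xg']=c-\beta_1$. Then $\varphi_0=\chi(g')$ shows that $\Phi>0$.
\end{proof}

Now suppose that all entries are observed, and that each is an outlier with the same probability $\rho\in(0,1)$. For a random variable $T\ge0$, let $\psi_T(a)=\max\{\E[T\chi]:|\chi|\le1,\ \E\chi^2\le a\}$. In this case $\Psi(0)$ equals
\begin{equation}\label{Psi0}
\Psi_0(\delta,\rho)=\max_{q\ge\max(\delta,\rho\kappa^2)}\Big[(1-\delta)^3\psi_S\Big(\frac{q-\delta}{1-\delta}\Big)^2+\kappa^2(1-\rho)^2\psi_{|g|}\Big(\frac{q-\rho\kappa^2}{(1-\rho)\kappa^2}\Big)^2-q\Big].
\end{equation}
We compare four rules for the signs of the outliers. They may be \emph{random} (independent and symmetric), \emph{positive}, \emph{coherent} (equal to $\operatorname{sgn}u^*_{ij}$) or \emph{opposite} (equal to $-\operatorname{sgn}u^*_{ij}$). The last rule describes entries that are overwritten by zero.

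\begin{corollary}\label{signs}
In this fully observed model, put $\beta=\kappa\rho\sqrt{2/\pi}$.

{\rm(i)} For random, coherent and opposite signs, recovery is decided respectively by
\[
\Psi_0,\qquad\Psi_0+\beta(2c-\beta),\qquad\Psi_0-\beta(2c+\beta).
\]

{\rm(ii)} For positive signs, recovery fails whp if $\Psi_0<\delta(2-\delta)\kappa^2\rho^2/(1-\rho)$. If $\Psi_0(\delta,\cdot)$ is positive somewhere in $(0,1)$, there is an open interval of values of $\rho$ for which whp recovery is exact with random signs and fails with positive signs.

{\rm(iii)} For every $\kappa>0$ there are $\rho,\delta_1\in(0,1)$ such that, with coherent signs, recovery is exact whp for $\delta=\delta_1$ and fails whp for every sufficiently small $\delta>0$.
\end{corollary}

\begin{proof}
(i) Apply Corollary \ref{const} with $\beta_0=0$ and $\beta_1=0,\beta,-\beta$.

For the other parts, note that (\ref{Psi0}) defines a continuous function on $[0,1)^2$, and that $\Psi_0\le\kappa^2(1-\rho)^2-\delta$. If $\E T^2=1$, then $\psi_T(a)^2\le a$, and $\psi_T(a)^2/a\to1$ as $a\to0$. Scaling $\chi$ shows that $\psi_T(a)^2/a$ is nonincreasing, so $\psi_T^2$ is $1$-Lipschitz. Consequently $\Psi_0(0,0)>0$, and $\omega^2$ is $(1-\delta)^2$-Lipschitz.

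(ii) Here $\beta_0=\kappa\rho$ and $\beta_1=0$. Suppose that $\Psi(\beta_0)\ge0$. By weak compactness there is a maximizer $(\chi,q)$, and by (\ref{omegabound}) it satisfies $(p_0\E[g\chi])^2\ge\delta$. The odd part $\chi'$ of $\chi$ has mean zero, $\E[g\chi']=\E[g\chi]$, and $\E\chi'^2\le\E\chi^2-\beta_0^2/p_0^2$. Therefore
\[
q':=q-\beta_0^2/p_0\ge\rho\kappa^2+p_0\E\chi'^2\ge(p_0\E[g\chi'])^2\ge\delta,
\]
and $(\chi',q')$ is admissible for $\Psi(0)$. The Lipschitz bound for $\omega^2$ gives
\[
\Psi_0\ge\Psi(\beta_0)+\delta(2-\delta)\beta_0^2/p_0 .
\]
So the hypothesis of the first claim forces $\Psi(\beta_0)<0$, and Corollary \ref{const} applies. For the second claim, start from a point where $\Psi_0(\delta,\cdot)$ is positive. This function is negative near $\rho=1$, and we take $\rho$ slightly below its next zero.

(iii) Let $\Theta(\delta,\rho)=\Psi_0+\beta(2c-\beta)$, with $c(0)=0$. The continuous function $\Theta(0,\cdot)$ is positive at $0$ and negative near $1$. Let $\rho_0$ be its largest zero. Replacing $q$ by $q+\delta$ in (\ref{Psi0}) shows that $\Psi_0(\delta,\rho)\ge\Psi_0(0,\rho)-4\delta$. By (\ref{c}), for small $\delta_1>0$,
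\[
\Theta(\delta_1,\rho_0)\ge2\beta\sqrt{\delta_1}(1-\sqrt{\delta_1})^2-4\delta_1>0 .
\]
Choose $\rho$ slightly above $\rho_0$. Then $\Theta(\delta_1,\rho)>0$, while $\Theta(\delta,\rho)\to\Theta(0,\rho)<0$ as $\delta\to0$.
\end{proof}

\begin{remark}
Every multiplier must have correlation $c\approx\sqrt\delta$ with $u^*$. Coherent outliers supply the amount $\beta$, and the clean entries must supply the remaining $c-\beta$. This is a gain over random signs exactly when $|c-\beta|<c$. At very small rank the outliers supply too much, and a larger rank reduces the excess.
\end{remark}

\subsection{The inertial ADMM}

The parameter range below contains all the constant pairs $(\alpha,\lambda)$ tested in \cite{YT}. The energy estimate in the proof is the standard one for relaxed inertial methods \cite{AA,AC}. What is new is its combination with (\ref{sharp}).

\begin{theorem}\label{alg}
In the model of Section 2, run (\ref{iadmm}) from $v^1=y^1=p^1=0$, with
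\[
\gamma>0,\qquad0\le\alpha<1,\qquad0<\lambda<\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.
\]

{\rm(i)} If $\Phi>0$, then whp $(u^k,v^k)\to(u^*,v^*)$. On the same event, if $\|v^*\|_F\le Bm$ and $\gamma=1/(B\sqrt m)$, then
\[
\min_{1\le k\le n}m^{-2}\|u^{k+1}-u^*\|_1\le CB/\sqrt n\qquad\text{for all }n\ge1,
\]
with $C$ independent of $m$, $n$ and $B$.

{\rm(ii)} If $\Phi<0$, then whp $u^*$ is not a cluster point of $(u^k)$.
\end{theorem}

\begin{proof}
Let $(\hat u,\hat v,\hat y)$ be a saddle point of (\ref{rpcp}). Put
\[
\hat w=\hat y+\gamma(b-\hat v),\qquad\bar w^k=y^k+\gamma(b-v^k),\qquad w^k=\bar w^k-p^k,\qquad w^0=w^1 .
\]
From (\ref{iadmm}) we obtain $p^k=\alpha(w^k-w^{k-1})$ and $w^{k+1}=\bar w^k+\gamma\lambda z^k$, together with
\begin{equation}\label{incl}
-y^k\in\partial G(v^k),\qquad-(y^k+\gamma z^k)\in\partial F(u^{k+1}).
\end{equation}
Monotonicity of the subdifferentials gives $(\bar w^k-\hat w)\cdot z^k\le-\gamma\|z^k\|_F^2$ and $\gamma\|v^k-\hat v\|_F\le\|\bar w^k-\hat w\|_F$. Write $d_k=\|w^k-\hat w\|_F^2$, $s_k=\|w^k-w^{k-1}\|_F^2$ and $a=(2-\lambda)/\lambda$. Then
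\begin{align*}
d_{k+1}&\le\|\bar w^k-\hat w\|_F^2-a\|w^{k+1}-\bar w^k\|_F^2\\
&\le(1+\alpha)d_k-\alpha d_{k-1}+\alpha(1+\alpha)s_k-a(1-\alpha)(s_{k+1}-\alpha s_k).
\end{align*}
So $V_k=d_k-\alpha d_{k-1}+\alpha(1+\alpha+a(1-\alpha))s_k$ satisfies $V_{k+1}\le V_k-\nu s_{k+1}$, where $\nu=a(1-\alpha)^2-\alpha(1+\alpha)>0$. Since $V_1=(1-\alpha)d_1$, we get $d_k\le d_1$ and $\sum_ks_k\le d_1/\nu$. Hence
\[
\gamma^2\sum_k\|z^k\|_F^2\le Cd_1,\qquad\sqrt{d_1}\le\sqrt m+\gamma\|\hat v\|_F .
\]
Subgradients of $F$ have Frobenius norm at most $\sqrt m$, and $G$ is $\kappa\sqrt m$-Lipschitz. By (\ref{incl}),
\begin{align*}
F(u^{k+1})+G(b-u^{k+1})-F(\hat u)-G(\hat v)&\le\big(\gamma(v^k-\hat v)-y^k-\gamma z^k\big)\cdot z^k+\kappa\sqrt m\|z^k\|_F\\
&\le C(\sqrt m+\sqrt{d_1})\|z^k\|_F .
\end{align*}
Thus every cluster point of $(u^{k+1},v^k)$ is a solution, and (ii) follows from Theorem \ref{main}(ii).

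If (\ref{sharp}) holds, then $(\hat u,\hat v)=(u^*,v^*)$, and the left side of the last display is at least $c_0m^{-1/2}\|u^{k+1}-u^*\|_1$. This gives convergence. For the stated $\gamma$ we have $d_1\le4m$ and $\min_{k\le n}\|z^k\|_F\le CBm/\sqrt n$, which gives the rate.
\end{proof}

\section{Conclusions}

For square products of Gaussian factors of proportional rank, we have located the exact recovery threshold of RPCP under corruption that depends on the value of each entry. The threshold depends on the bias of the outliers and on their correlation with the signal, through the two linear constraints in (\ref{Phi}). It also decides whether the inertial ADMM of \cite{YT} finds the planted pair. The critical case $\Phi=0$ is not treated. The condition $\inf p_0>0$ is used only to prove recovery, and removing it would cover deterministic clipping of the entries.

\end{document}
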